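\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ci}{\sqsubseteq}
\newcommand{\cbox}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\BC}{\mathbf{BC}}
\newcommand{\ELpp}{\ensuremath{\mathcal{EL}^{++}}}
\newcommand{\ELk}{\ensuremath{\mathcal{EL}^{=}_{k}}}
\newcommand{\SROEL}{\ensuremath{\mathcal{SROEL}(\sqcap,\times)}}
\newcommand{\Self}{\mathsf{Self}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\ran}{\mathsf{ran}}
\newcommand{\Ran}{\mathrm{Ran}}
\newcommand{\arcof}{\mathrm{arc}}

\title{KEL: A Subsumption Algorithm for \ELpp\\ with Shallow Identity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The OWL2 EL profile guarantees polynomial-time reasoning, but it offers little for stating that two objects are the same. It excludes inverse-functional roles, and its keys apply only to named individuals. We present KEL, a sound and complete subsumption algorithm for an extension of \ELpp{} and \SROEL{} with equality rules that apply to all domain elements. The rules must use simple roles and be \emph{shallow}, a graph condition satisfied by inverse functionality and by keys of any arity. They may compare data values if the concrete domains, which must be p-admissible, have an equality predicate. KEL runs in polynomial time on rules of bounded width, and keys have width at most one. The graph condition is exact: in the presence of self restrictions and concept products, every rule pattern that is not shallow makes subsumption \textsc{ExpTime}-hard. These results extend the correctness theorem of the VEL reasoner to a strictly larger logic, which lacks the finite model property. Our proofs are not mechanized.
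\end{abstract}

\section{Introduction}
Semantic Web applications depend on reasoners that are correct and that scale to large ontologies. The description logic \ELpp{}~\cite{bbl05}, which underlies the OWL2 EL profile~\cite{profiles}, was designed for this purpose. Ileri et al.~\cite{vel} built the reasoner VEL for it and proved in Coq that
\[
\texttt{check\_subsumption}(\cbox,C,D)=\texttt{true}\iff C\ci_\cbox D
\]
for every \ELpp{} CBox $\cbox$ and all concepts $C,D$.

This guarantee does not cover a common kind of knowledge, namely that an identifier determines its owner. Consider the axioms
\[
\mathsf{Visit}\ci\exists\mathsf{subject}.(\mathsf{Diabetic}\sqcap\exists\mathsf{holds}.\{\mathit{card}\}),\qquad
\mathsf{Visit}\ci\exists\mathsf{payer}.\exists\mathsf{holds}.\{\mathit{card}\}.
\]
If a card has at most one holder, then $\mathsf{Visit}\ci\exists\mathsf{payer}.\mathsf{Diabetic}$ follows. OWL2 EL does not allow $\mathsf{holds}$ to be declared inverse functional, and an OWL key does not help because neither person is named. Some restriction is needed, since functional roles already make $\mathcal{EL}$ \textsc{ExpTime}-hard~\cite{bbl05}.

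We determine which shapes of equality rules can be afforded, and we give an algorithm, KEL, that handles them together. Our base logic includes the tractable extensions of \ELpp{} due to Baader et al.~\cite{bbl08} and Kr\"otzsch~\cite{kro10}, with their usual restrictions on roles and ranges.

\paragraph{Contributions}
We prove the following results.
\begin{itemize}
\item KEL decides subsumption in polynomial time in the presence of shallow identity constraints and denial constraints, provided that they have bounded width and use simple roles (Theorem~\ref{thm:main}). This covers inverse-functional roles, asymmetric roles, and keys on unnamed elements. Keys on data values are covered for p-admissible concrete domains with equality.
\item Over our base logic, every pattern of identity constraints that is not shallow is \textsc{ExpTime}-hard (Theorem~\ref{thm:dich}).
\item Dropping the assumption of simple roles, of equality, or of bounded width makes subsumption undecidable, co\textsc{NP}-hard, or \textsc{NP}-hard, respectively (Theorem~\ref{thm:sharp}).
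\end{itemize}
The improvement over VEL is in the logic that is decided. Unlike the proofs for VEL, ours have not been checked by a proof assistant.

\section{Related Work}

\subsubsection*{Tractable Extensions of $\mathcal{EL}$}
Baader, Brandt, and Lutz introduced \ELpp{} and p-admissible concrete domains~\cite{bbl05}. They later added reflexive roles and range restrictions, and showed that symmetric roles are \textsc{ExpTime}-hard~\cite{bbl08}. Kr\"otzsch's \SROEL{} also has self restrictions, role conjunctions, and concept products~\cite{kro10}. These are the closest earlier results, and our normal form and our rules for these constructs adapt theirs. Kazakov, Kr\"otzsch, and Siman\v{c}\'{\i}k obtain completeness for nominals by reasoning under the assumption that the query concept is nonempty~\cite{kks12}. VEL's A-extension and our transformation step serve the same purpose.

\subsubsection*{Keys and Equality}
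Calvanese, De Giacomo, and Lenzerini add keys to an \textsc{ExpTime} logic at no extra cost, using the fact that tree-shaped models do not violate them~\cite{cdl00}. Lutz et al.\ show that keys on data values make extensions of $\mathcal{ALC}$ \textsc{NExpTime}-hard or undecidable~\cite{lahs05}. Atencia et al.\ give a tableau algorithm for $\mathcal{ALC}$ with link keys~\cite{linkkeys}. For existential rules, equality dependencies are usually restricted so that they do not interact with the other rules~\cite{cgk13}. Ours do interact, as the example above shows. We know of no earlier polynomial-time result for \ELpp{} with keys on unnamed elements, and of no earlier classification of equality rules over it.

We split a match of a rule into tree-shaped pieces, a technique familiar from conjunctive query answering. Encoding grammars by role chains also comes from that area~\cite{krh07}.

\subsubsection*{Verified Reasoning}
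VEL~\cite{vel} mechanizes a repaired version of the algorithm of~\cite{bbl05}. Later developments in Lean verify completion procedures for OWL2 EL or parts of it~\cite{moose,km}. These works certify reasoning in existing logics, whereas we enlarge the tractable logic.

\section{Formalization of \ELk}

\subsection{Primitives}
We use concept names, role names $r,s$, individual names $a,b$, and feature names $f,g$. An interpretation $\I$ has a nonempty domain $\Delta^\I$. It maps these names to sets, binary relations, elements, and partial functions from $\Delta^\I$ to data values, respectively. Different individual names may denote the same element.

\subsubsection{Concrete Domains}
We fix finitely many concrete domains. Each consists of a set of values and a set of predicates of positive arity, and different domains share neither. As in~\cite{bbl05}, each domain is \emph{p-admissible}:
\begin{itemize}
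\item It is decidable in polynomial time whether a finite conjunction of atoms is satisfiable, and whether it implies a given atom.
\item (\emph{Convexity}) If such a conjunction implies a finite nonempty disjunction of atoms, then it implies one of them.
\end{itemize}
A domain \emph{has equality} if binary equality is one of its predicates. The rational number and string domains of~\cite{bbl05}, which VEL implements, have equality.

\subsubsection{Language}
Concepts are given by
\[
C,D::=\top\mid\bot\mid A\mid\{a\}\mid C\sqcap D\mid\exists r.C\mid p(f_1,\dots,f_m)\mid\exists r.\Self,
\]
where $A$ is a concept name and $p$ is a predicate of arity $m$. We call $p(f_1,\dots,f_m)$ a \emph{predicate concept}. The \emph{base axioms} are
\[
C\ci D,\quad C\ci{\geq}n\,r.D,\quad r_1\circ\dots\circ r_m\ci s,\quad r_1\sqcap r_2\ci s,\quad C\times D\ci s,\quad \ran(r)\ci C,
\]
where $m,n\ge1$ and $n$ is written in binary. A \emph{CBox} is a finite set of base axioms and of the constraints defined in Section~\ref{sec:constraints}.

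Let $\ci^*$ be the reflexive transitive closure of the axioms $r\ci s$ of a CBox. A role $s$ is \emph{simple} if there is no axiom $r_1\circ\dots\circ r_m\ci r$ with $m\geq2$ and $r\ci^*s$. Let $\Ran(r)$ be the set of all $C$ such that $\ran(s)\ci C$ is an axiom for some $s$ with $r\ci^*s$. Following~\cite{bbl08,kro10}, we require two conditions of every CBox.
\begin{itemize}
\item \emph{Simplicity condition.} The role in $\exists r.\Self$ and the roles $r_1,r_2$ in $r_1\sqcap r_2\ci s$ are simple.
\item \emph{Range condition.} Each axiom $r_1\circ\dots\circ r_m\ci s$ satisfies $\Ran(s)\subseteq\Ran(r_m)$. Each axiom $r_1\sqcap r_2\ci s$ satisfies $\Ran(s)\subseteq\Ran(r_1)\cup\Ran(r_2)$.
\end{itemize}
Both are vacuous for the CBoxes of VEL. Any role $r$ can be made reflexive by $\top\ci\exists r'.\Self$ and $r'\ci r$, with $r'$ fresh.

\subsubsection{Semantics}
The constructors $\top,\bot,\{a\},\sqcap$, and $\exists r.C$ have their usual meaning. An element $d$ belongs to $p(f_1,\dots,f_m)^\I$ if the values $f_i^\I(d)$ are defined and satisfy $p$. It belongs to $(\exists r.\Self)^\I$ if $(d,d)\in r^\I$, and to $({\geq}n\,r.D)^\I$ if it has at least $n$ $r$-successors in $D^\I$. In axioms, $\ci$, $\circ$, $\sqcap$, $\times$, and $\ran$ denote inclusion, composition, intersection, product, and range. We write $C\ci_\cbox D$ if $C^\I\subseteq D^\I$ in every model $\I$ of $\cbox$, finite or infinite.

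\subsection{Identity Constraints}\label{sec:constraints}
A \emph{link} is a simple role or a \emph{comparison} $f\approx g$. The comparison holds for $(d,d')$ if $f^\I(d)$ and $g^\I(d')$ are defined and equal. A \emph{body} $\varphi$ is a finite conjunction of atoms $C(u)$ and $\rho(u,v)$, where $u,v$ are variables, $C$ is a concept, and $\rho$ is a link. A \emph{match} in $\I$ is an assignment of domain elements to the variables that makes all atoms true.

An \emph{identity constraint} $\varphi\Rightarrow x=y$, where $x,y$ are distinct variables of $\varphi$, holds if every match gives $x$ and $y$ the same value. A \emph{denial constraint} $\varphi\Rightarrow\bot$ holds if there is no match.

The \emph{pattern} of a constraint is the directed multigraph on its variables with an edge $u\to v$ for each atom $\rho(u,v)$. For an identity constraint, $x$ and $y$ are distinguished vertices. A \emph{path} has no repeated vertex and may traverse each edge \emph{forward} or \emph{backward}. Connectivity refers to such paths. An identity constraint, or its pattern, is \emph{shallow} if
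\begin{description}
\item[(P1)] no path that starts at $x$ or at $y$ has two backward edges, and
\item[(P2)] no path from $x$ to $y$ has a backward edge and a later forward edge.
\end{description}
It is \emph{split} if there is no path from $x$ to $y$. The \emph{width} of a constraint is the largest number of vertices in a connected component of its pattern after $x$ and $y$ are deleted. For a denial constraint, nothing is deleted.

For $k\geq1$, an \emph{\ELk{} CBox} is a CBox whose constraints have width at most $k$ and whose identity constraints are shallow. If it uses a comparison, we also require that the concrete domains have equality.

\paragraph{Examples}
A pattern is shallow if all its edges leave $x$ or $y$. Indeed, a backward edge then leads to $x$ or $y$. A path starting at one of them has at most one such edge, and on a path from $x$ to $y$ it is the last edge. Hence every \emph{link key}
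\[
C(x)\wedge D(y)\wedge\bigwedge_i\bigl(r_i(x,z_i)\wedge s_i(y,z_i)\bigr)\wedge\bigwedge_j(f_j\approx g_j)(x,y)\ \Rightarrow\ x=y
\]
is shallow and has width at most one, whatever its arity. Ordinary keys and inverse functionality are special cases. The constraint $A(u)\wedge r(u,x)\wedge\{a\}(y)\Rightarrow x=y$, which expresses $A\ci\forall r.\{a\}$, is also shallow. Asymmetry, irreflexivity, and role disjointness are denial constraints of width at most two. Functionality, $r(z,x)\wedge r(z,y)\Rightarrow x=y$, violates (P2).

OWL's keys on named individuals may use non-simple roles, but they reduce to ours. Add $\{a\}\ci\mathsf{Named}$ and $\exists r.\{a\}\ci\exists r'.\{a\}$ for each individual $a$ and key role $r$, with $\mathsf{Named}$ and $r'$ fresh. Then use $r'$ in the key and attach $\mathsf{Named}$ to all its variables.

Finally, if $r$ is inverse functional, the axioms $\{a\}\ci\exists r.B$, $B\ci\exists r.B$, and $\{a\}\sqcap B\ci\bot$ have a model but no finite one. The finite countermodels of~\cite{bbl05,kro10,vel} therefore do not suffice for \ELk.

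\section{Algorithm}
KEL has three stages: transformation, normalization, and classification. We fix $k$ from now on.

\subsection{Transformation}
To test $C\ci_\cbox D$, we add $\{t\}\ci C$ and $D\ci\Goal$, where $t$ is a fresh individual name and $\Goal$ is a fresh concept name.

\subsection{Normalization}
A concept is \emph{basic} if it is not of the form $C\sqcap D$ or $\exists r.C$. Normalization has three steps.
\begin{enumerate}
\item Let $A_C=C$ for basic $C$. Replace every other subconcept $C$ by a fresh name $A_C$, using the same name for all its occurrences. Add the inclusions that express $A_{C\sqcap D}\equiv A_C\sqcap A_D$ and $A_{\exists r.C}\equiv\exists r.A_C$. On right-hand sides, write $\exists r.B$ as ${\geq}1\,r.B$.
\item Split chains longer than two from the left, using fresh roles.
\item Replace each $A\ci{\geq}n\,r.B$ by $A\ci{\geq}n\,r.Y$ and the axioms $Y\ci B'$ for $B'\in\{B\}\cup\Ran(r)$. Here $Y$ is a fresh concept name, called a \emph{witness name}.
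\end{enumerate}
Write $A\ci B$ as $A\sqcap\top\ci B$. The base axioms now have the forms
\begin{gather*}
A_1\sqcap A_2\ci B,\qquad \exists r.A\ci B,\qquad A\ci{\geq}n\,r.Y,\qquad A\times B\ci s,\qquad \ran(r)\ci B,\\
r\ci s,\qquad r_1\circ r_2\ci s,\qquad r_1\sqcap r_2\ci s,
\end{gather*}
where $A,A_1,A_2,B$ are basic. The concepts in constraints are basic too. The steps take polynomial time and do not change any pattern or the simplicity of any original role. The range condition is preserved, because the fresh roles have no ranges and the last role of each chain stays last. Call the result $\cbox'$.

\begin{lemma}\label{lem:norm}
$C\ci_\cbox D$ if and only if $t^\J\in\Goal^\J$ in every model $\J$ of $\cbox'$.
\end{lemma}
\begin{proof}
Every model of $\cbox'$ satisfies $\cbox$, $\{t\}\ci C$, and $D\ci\Goal$, which gives one direction. Conversely, take a model of $\cbox$ with an element in $C$ but not in $D$. Interpret $t$ as that element, $\Goal$ as $D$, and each name from steps 1 and 2 as the expression it replaces. Interpret each $Y$ as the intersection of $B$ and the concepts in $\Ran(r)$. This is a model of $\cbox'$ in which $t$ is not in $\Goal$.
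\end{proof}

\subsection{Classification}
We introduce a fresh individual $o_Y$ for each witness name $Y$, and a fresh individual $o_\delta$ for each split identity constraint $\delta$. Let $\BC$ consist of $\top$, $\bot$, the basic concepts of $\cbox'$, and the nominals of these new individuals. A \emph{context} is a nominal in $\BC$ or a witness name. For a context $X=\{a\}$, we put $o_X=a$.

\paragraph{Classification Data Structure}
Some contexts are \emph{live}. For all live $X,Y$ there are \emph{arcs} $(X,\all,Y)$ and $(X,\id,X)$. The rules also create \emph{role arcs} $(X,r,Y)$. The state consists of the live contexts, the arcs, and the following sets:
\begin{itemize}
\item a set $S(X)\subseteq\BC$ for each context $X$;
\item a set $E(\alpha)$ of roles and comparisons for each arc $\alpha$;
\item a set $M(\alpha)$ of \emph{marks} for each role arc $\alpha$, where a mark is a nominal or the symbol $\id$;
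\item a set $R(r)$ of pairs of contexts for each role $r$.
\end{itemize}
Initially the live contexts are the nominals, $S(X)=\{X,\top\}$ for all $X$, and the other sets are empty.

In an interpretation $\J$, let $\all^\J$ be the full relation and $\id^\J$ the identity. For $\alpha=(X,\kappa,Y)$, put $\alpha^\J=\kappa^\J\cap(X^\J\times Y^\J)$. The state \emph{holds} in $\J$ if the following conditions are met.
\begin{description}
\item[(H1)] Live contexts are nonempty, and $X^\J\subseteq B^\J$ for all $B\in S(X)$.
\item[(H2)] For each arc $\alpha=(X,\kappa,Y)$, every element of $X^\J$ has an $\alpha^\J$-successor, and $\alpha^\J\subseteq\rho^\J$ for all $\rho\in E(\alpha)$.
\item[(H3)] For each role arc $\alpha$ and $(d,d')\in\alpha^\J$, we have $d'=d$ if $\id\in M(\alpha)$, and $d'=a^\J$ if $\{a\}\in M(\alpha)$.
\item[(H4)] $X^\J\subseteq(\exists r.Y)^\J$ for all $(X,Y)\in R(r)$.
\end{description}
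A mark thus records that a required successor coincides with an element that already exists.

\paragraph{Data Values}
Let $\Gamma(X)$ be the set of predicate concepts in $S(X)$, and let $\Gamma'(X)$ be its copy with each feature $f$ renamed to a fresh $f'$. A \emph{solution} of such a set assigns values to exactly its features and satisfies all its members. The set \emph{implies} an atom if it contains all features of the atom and every solution satisfies the atom.

A set is solvable exactly when no feature is used with two domains and the part in each domain is satisfiable. For a solvable set, an implied atom must lie within one domain and follow from that part. Hence solvability and implication are decidable in polynomial time. This includes implication of equations when the domains have equality.

\paragraph{Probe Forest}
Constraints are tested on a finite forest $F$ computed from the current state. It has two roots $(X,1)$ and $(X,2)$, both of \emph{type} $X$, for each live $X$. A node $p$ of type $X$ and depth at most $k$ has a child $p\alpha$ of type $Y$ for each role arc $\alpha=(X,r,Y)$. Roots have depth $0$. We write $\tau p$ for the type of $p$, and define
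\[
\arcof(p,q)=\begin{cases}
(\tau p,\id,\tau p)&\text{if }q=p,\\
\alpha&\text{if }q=p\alpha,\\
(\tau p,\all,\tau q)&\text{otherwise.}
\end{cases}
\]
A \emph{match in $F$} is a map $h$ from variables to nodes such that $B\in S(\tau h(u))$ for each atom $B(u)$, and $\rho\in E(\arcof(h(u),h(v)))$ for each atom $\rho(u,v)$.

\subsubsection{Formalization of the Rules}
Axioms, constraints, and comparisons below are those of $\cbox'$. The contexts $X,Y,Z$ must be live, except for $Y$ in R2. The first group of rules treats concepts.
\begin{description}
\item[R1] If $A_1,A_2\in S(X)$ and $A_1\sqcap A_2\ci B$, add $B$ to $S(X)$.
\item[R2] If $A\in S(X)$ and $A\ci{\geq}n\,r.Y$, make $Y$ live, create $\alpha=(X,r,Y)$ if it is absent, and add $r$ to $E(\alpha)$. If also $n\geq2$ and $M(\alpha)\neq\emptyset$, add $\bot$ to $S(X)$.
\item[R3] If $(X,Y)\in R(r)$, $A\in S(Y)$, and $\exists r.A\ci B$, add $B$ to $S(X)$.
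\item[R4] If $\{a\}\in S(X)$, replace both $S(X)$ and $S(\{a\})$ by their union.
\item[R5] Add $X$ to $S(\{o_X\})$.
\end{description}
The second group treats roles.
\begin{description}
\item[R6] If $A\in S(X)$, $B\in S(Y)$, and $A\times B\ci s$, add $s$ to $E(X,\all,Y)$.
\item[R7] For an arc $\alpha=(X,\kappa,Y)$, add the members of $E(X,\all,Y)$ to $E(\alpha)$. Also add $s$ if $r\in E(\alpha)$ and $r\ci s$, or if $r_1,r_2\in E(\alpha)$ and $r_1\sqcap r_2\ci s$.
\item[R8] For $\exists r.\Self\in\BC$, if one of $\exists r.\Self\in S(X)$ and $r\in E(X,\id,X)$ holds, add the other.
\item[R9] If $r\in E(X,\kappa,Y)$ and $\kappa\in\{\all,\id\}$, add the members of $\Ran(r)$ to $S(Y)$.
\item[R10] If $r\in E(X,\kappa,Y)$, add $(X,Y)$ to $R(r)$. Add $R(r)$ to $R(s)$ if $r\ci s$, and add $R(r_1)\circ R(r_2)$ to $R(s)$ if $r_1\circ r_2\ci s$.
\end{description}
The third group treats the marks of a role arc $\alpha=(X,r,Y)$.
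\begin{description}
\item[R11] If $\{a\}\in S(Y)$, add $\{a\}$ to $M(\alpha)$.
\item[R12] If $\id\in M(\alpha)$, add $Y$ to $S(X)$ and $r$ to $E(X,\id,X)$.
\item[R13] If $\{a\}\in M(\alpha)$ and $\{b\}\in S(\{a\})$, add $Y$ to $S(\{b\})$ and $r$ to $E(X,\all,\{b\})$.
\end{description}
The fourth group treats data values.
\begin{description}
\item[R14] If $\Gamma(X)$ has no solution, add $\bot$ to $S(X)$. Otherwise add to $S(X)$ the predicate concepts in $\BC$ that $\Gamma(X)$ implies.
\item[R15] Add a comparison $f\approx g$ to $E(X,\id,X)$ if $\Gamma(X)$ implies $f=g$. Add it to $E(X,\all,Y)$ if $\Gamma(X)\cup\Gamma'(Y)$ implies $f=g'$.
\end{description}
The last group applies to a constraint $\delta$ and a match $h$ of its body in $F$.
\begin{description}
\item[R16] If $\delta$ is a denial constraint, add $\bot$ to $S(\{t\})$.
\item[R17] Suppose $\delta$ is an identity constraint and $\{h(x),h(y)\}=\{p,q\}$, where $p\neq q$ and $q$ is a root of type $Z$.
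\begin{itemize}
\item[(a)] If $p$ is a root, add $\{o_Z\}$ to $S(\tau p)$ and to $S(Z)$.
\item[(b)] If $p=q\alpha$, add $\id$ to $M(\alpha)$.
\item[(c)] If $p=q'\alpha$ for a root $q'\neq q$, add $\{o_Z\}$ to $M(\alpha)$.
\end{itemize}
\item[R18] If $\delta$ is a split identity constraint and $h(x)=q\alpha$ for a root $q$, add $\{o_\delta\}$ to $M(\alpha)$.
\end{description}

\subsubsection{Termination Measure}\label{sec:time}
Let $N$ be the size of $\cbox'$. There are $O(N)$ contexts and $O(N^2)$ possible arcs, since each witness name occurs with only one role. The state therefore has $O(N^3)$ possible entries. Rules only add entries, so only $O(N^3)$ applications change the state.

Such an application can be found in polynomial time. This is immediate for R1--R15. The forest $F$ has $O(N^{k+2})$ nodes, and the conclusions of R16--R18 depend on the match only through $h(x)$ and $h(y)$. Once these two nodes are fixed, the components of the remaining pattern can be matched independently. Each has at most $k$ variables, so we try at most $|F|^k$ assignments for it. The components of a denial constraint are treated in the same way.

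\subsection{Subsumption Checking}
The function $\texttt{check\_subsumption}(\cbox,C,D)$ computes $\cbox'$ and applies R1--R18 until the state no longer changes. It returns \texttt{true} if $\Goal\in S(\{t\})$ or if $\bot\in S(X)$ for some live $X$. Otherwise it returns \texttt{false}.

\section{Proving Correctness}

\begin{theorem}[Correctness]\label{thm:main}
Fix $k\geq1$ and finitely many p-admissible concrete domains. For every \ELk{} CBox $\cbox$ and all concepts $C,D$ that satisfy the simplicity condition,
\[
\textup{\texttt{check\_subsumption}}(\cbox,C,D)=\textup{\texttt{true}}\iff C\ci_\cbox D.
\]
The algorithm runs in time polynomial in the size of $(\cbox,C,D)$.
\end{theorem}

The time bound was shown in Section~\ref{sec:time}. We now prove the two directions.

\subsection{Soundness}
Let $\J$ be a model of $\cbox'$. We first interpret the new individuals. If $Y^\J\neq\emptyset$, choose $o_Y^\J\in Y^\J$. Suppose a split constraint $\delta$ has a match in $\J$. As $x$ and $y$ lie in different components, the value of $x$ in any match can be combined with the value of $y$ in a fixed match. Hence $x$ has the same value in all matches, and we let $o_\delta^\J$ be that value. The remaining new individuals are interpreted arbitrarily.

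\begin{lemma}\label{lem:sound}
Every state reached by the algorithm holds in $\J$.
\end{lemma}
\begin{proof}
The initial state holds. The existence of successors along $\all$-arcs and $\id$-arcs always follows from (H1). Rules R1, R3, R5--R8, R10, and R11 preserve (H1)--(H4) directly by the semantics. So do R14 and R15, because the feature values of any element of $X^\J$ restrict to a solution of $\Gamma(X)$.

In R2, every element of the nonempty set $X^\J$ has $n$ $r$-successors in $Y^\J$. This justifies the new arc and the liveness of $Y$. If the arc is marked, (H3) allows at most one such successor, so $n\geq2$ gives $X^\J\subseteq\bot^\J$. In R4, $X^\J$ is a nonempty subset of $\{a^\J\}$ and hence equals it. In R9, every element of $Y^\J$ has an $r$-predecessor, namely itself or any element of $X^\J$. In R12 and R13, every $d\in X^\J$ has an $r$-successor in $Y^\J$, which by (H3) is $d$ or $a^\J=b^\J$, respectively. For R13 we also use that such a $d$ exists.

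For R16--R18, call $\pi\colon F\to\Delta^\J$ a \emph{realization} if $\pi(p)\in(\tau p)^\J$ for all nodes $p$, and $(\pi(p),\pi(p\alpha))\in\alpha^\J$ for all children $p\alpha$. By (H1) and (H2), a realization can be built from the roots downward. Any element of the right type may be chosen at a root, and any $\alpha^\J$-successor may be chosen at a child. A realization satisfies $(\pi(p),\pi(q))\in\arcof(p,q)^\J$ for all $p,q$. So if $h$ is a match in $F$, then $\pi\circ h$ is a match in $\J$.

It follows that R16 never applies. In R17, it follows that $\pi(p)=\pi(q)$ for every realization $\pi$. We use the freedom of choice as follows.
\begin{itemize}
\item[(a)] Fix $\pi(q)=o_Z^\J$ and vary $\pi(p)$. This gives $(\tau p)^\J=\{o_Z^\J\}$. Varying $\pi(q)$ then gives $Z^\J=\{o_Z^\J\}$.
\item[(b)] The pair $(\pi(q),\pi(p))$ can be any pair in $\alpha^\J$, so $\alpha^\J\subseteq\id^\J$.
\item[(c)] Fix $\pi(q)=o_Z^\J$. The pair $(\pi(q'),\pi(p))$ can still be any pair in $\alpha^\J$, so every such pair ends in $o_Z^\J$.
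\end{itemize}
In R18, the second element of any pair in $\alpha^\J$ is the value of $x$ in some match in $\J$. It therefore equals $o_\delta^\J$.
\end{proof}

Suppose the algorithm returns \texttt{true}. Since the final state holds in $\J$, no live $X$ has $\bot\in S(X)$. Hence $\Goal\in S(\{t\})$, and $t^\J\in\Goal^\J$. As $\J$ was arbitrary, Lemma~\ref{lem:norm} gives $C\ci_\cbox D$.

\subsection{Completeness}
Suppose the algorithm returns \texttt{false}. From the final state we build a model $\I$ of $\cbox'$ in which $t$ is not in $\Goal$.

\paragraph{The Countermodel}
Write $a\sim b$ if $\{b\}\in S(\{a\})$. By R4 and $\{b\}\in S(\{b\})$, this is equivalent to $S(\{a\})=S(\{b\})$. So $\sim$ is an equivalence relation. Choose a representative of each class, and write $\bar a$ for the representative of $a$.

The domain $\Delta$ is a countable forest. Its roots are the representatives $\bar a$, with $\tau\bar a=\{\bar a\}$. An element $d$ has a child $d(\alpha,j)$ of type $Y$ for every \emph{unmarked} role arc $\alpha=(\tau d,r,Y)$ and every $j\in\mathbb N$. All these types are live. We define $\arcof(d,d')$ as in $F$, with $\arcof(d,d(\alpha,j))=\alpha$.

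Put $a^\I=\bar a$, and $A^\I=\{d\mid A\in S(\tau d)\}$ for concept names $A$. The roles are the least relations that satisfy the axioms $r\ci s$ and $r_1\circ r_2\ci s$ and have $(d,d')\in r^\I$ whenever $r\in E(\arcof(d,d'))$. For features we put $f^\I(d)=\sigma_d(f)$, with $\sigma_d$ from the next lemma. Its second part ensures that no key is triggered by an accidental equality of values.

\begin{lemma}[Solution existence]\label{lem:sol}
There are solutions $\sigma_d$ of $\Gamma(\tau d)$, for $d\in\Delta$, with the following properties.
\begin{enumerate}
\item $\sigma_d$ satisfies a predicate concept in $\BC$ only if $\Gamma(\tau d)$ implies it.
\item If $f\approx g$ occurs in $\cbox'$, and $\sigma_d(f)$ and $\sigma_{d'}(g)$ are defined and equal, then $(f\approx g)\in E(\arcof(d,d'))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be live. By R14, $\Gamma(X)$ is solvable. Consider the predicate concepts in $\BC$ and the equations $f=g$ for the comparisons of $\cbox'$. Call such an atom \emph{unwanted} if $\Gamma(X)$ does not imply it. An unwanted atom with a feature that is absent from $\Gamma(X)$, or that belongs to the wrong domain, is false in every solution. Convexity, applied to each domain separately, gives a solution that falsifies all other unwanted atoms. If $\cbox'$ has no comparisons, we are done.

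Otherwise the domains have equality. Call a feature of $\Gamma(X)$ \emph{rigid} if it has the same value in all solutions. We claim that for every finite set $V$ of values, some solution falsifies all unwanted atoms and gives every non-rigid feature a value outside $V$.

Let $\Gamma(X)$ have $\ell$ features, and take $\ell|V|+1$ copies of it on disjoint sets of features. The copies can be solved independently. So their union implies no copy of an unwanted atom, and no equation between two different copies of a non-rigid feature. By convexity, one solution of the union falsifies all these atoms. In this solution, a given non-rigid feature takes a given value of $V$ in at most one copy. This excludes at most $\ell|V|$ copies, and any remaining copy proves the claim.

Now enumerate $\Delta$ and choose the $\sigma_d$ in turn by the claim. Let $V$ consist of all values chosen earlier and the values of the rigid features of all live contexts. Property 1 holds by construction.

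For property 2, suppose $\sigma_d(f)=\sigma_{d'}(g)$. If $d=d'$, then $f=g$ is not unwanted, so R15 applies. If $d\neq d'$, the feature at the later element repeats an earlier value and must be rigid. The common value therefore belongs to $V$ at every stage, so the feature at the earlier element is rigid too. Hence $\Gamma(\tau d)\cup\Gamma'(\tau d')$ implies $f=g'$, and R15 and R7 apply.
\end{proof}

\begin{lemma}\label{lem:truth}
The following hold for all $d,d'\in\Delta$.
\begin{enumerate}
\item If $\rho$ is a link of $\cbox'$ and $(d,d')\in\rho^\I$, then $\rho\in E(\arcof(d,d'))$.
\item For $B\in\BC$, we have $d\in B^\I$ if and only if $B\in S(\tau d)$.
\item If $r$ is a role and $(d,d')\in r^\I$, then $(\tau d,\tau d')\in R(r)$ and $\Ran(r)\subseteq S(\tau d')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For comparisons, this is Lemma~\ref{lem:sol}. A simple role has only simple subroles and is not the right-hand side of an axiom $r_1\circ r_2\ci s$. By R7, closing under the role axioms therefore adds no pair to it.

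(2) This is clear for $\top$, $\bot$, and concept names. For predicate concepts, use Lemma~\ref{lem:sol} and R14. For $\exists r.\Self$, use R8, part (1), and the definition of $r^\I$. Now let $B=\{b\}$. If $d$ is a root, both sides say that $d=\bar b$. Otherwise the arc leading to $d$ is unmarked. By R11, $S(\tau d)$ then contains no nominal, so both sides are false.

(3) First let $r\in E(\alpha)$ for an arc $\alpha=(X,\kappa,Y)$. Then $(X,Y)\in R(r)$ by R10. If $\kappa\in\{\all,\id\}$, then $\Ran(r)\subseteq S(Y)$ by R9. For a role arc, we use induction on the order in which roles entered $E(\alpha)$. The role added by R2 is covered by step 3 of normalization and R1. Roles copied from $E(X,\all,Y)$ are covered by R9. Roles added through an inclusion or a role conjunction are covered by the range condition.

Thus (3) holds for the pairs that generate the roles of $\I$. By R10 and the range condition, it is preserved when we close under $r\ci s$ and $r_1\circ r_2\ci s$.
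\end{proof}

\begin{lemma}\label{lem:base}
$\I$ satisfies the base axioms of $\cbox'$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:truth}(2) throughout. Axioms $A_1\sqcap A_2\ci B$ hold by R1, and concept products hold by R6 and R7. Role inclusions and chains hold by construction. Role conjunctions hold by Lemma~\ref{lem:truth}(1) and R7. Range axioms hold by Lemma~\ref{lem:truth}(3), which together with R3 also gives the axioms $\exists r.A\ci B$.

Consider $A\ci{\geq}n\,r.Y$ and $d\in A^\I$. By R2, the arc $\alpha=(\tau d,r,Y)$ exists and $r\in E(\alpha)$. If $\alpha$ is unmarked, $d$ has infinitely many $r$-successors in $Y^\I$. Otherwise $n=1$, since $\bot\notin S(\tau d)$. If $\id\in M(\alpha)$, then $d$ itself is a suitable successor by R12. If $\{a\}\in M(\alpha)$, then $\bar a$ is one by R13 and R7.
\end{proof}

\paragraph{Clusters}
It remains to verify the constraints. Let $h$ be a match of a body in $\I$. An atom $\rho(u,v)$ is \emph{local} if $h(v)$ equals $h(u)$ or is a child of $h(u)$. A \emph{cluster} is a connected component of the graph formed by all variables and the local atoms. The image of a cluster is connected in the forest $\Delta$, so it has a unique highest element, its \emph{top}. The \emph{level} of a variable $u$ is the distance from $h(u)$ to the top of its cluster.

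Along a path of local atoms, only a backward edge can step to a parent, and only a forward edge can step to a child. The next lemma is the only place where we use shallowness.

\begin{lemma}\label{lem:level}
Let $h$ be a match in $\I$ of the body of a shallow constraint $\delta$, with $h(x)\neq h(y)$. Then $x$ and $y$ have level at most $1$. If both have level $1$, then $\delta$ is split.
\end{lemma}
\begin{proof}
A local path from $x$ to a variable of level $0$ has at least as many backward edges as the level of $x$. By (P1), that level is at most $1$. The same holds for $y$. Now suppose both levels are $1$.

If $x$ and $y$ are in the same cluster, then $h(x)$ and $h(y)$ are distinct children of its top. The image of a local path from $x$ to $y$ must step up to the top and later step down. This violates (P2).

So the clusters differ. Take a local path from $x$ to a variable of level $0$, and cut it after its first backward edge. Call the result $P_x$ and its last vertex $w_x$. Define $P_y$ and $w_y$ in the same way. These two paths are disjoint. If $\delta$ is not split, there is a path $Q$ from some $u$ on $P_x$ to some $v$ on $P_y$ with no inner vertex on either. It has at least one edge. We distinguish three cases.
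\begin{itemize}
\item Suppose $u=w_x$ and $v=w_y$. Follow $P_x$, then $Q$, then $P_y$ in reverse. This path from $x$ to $y$ has a backward edge and a later forward edge, violating (P2).
\item Suppose $u=w_x$ and $v\neq w_y$, or symmetrically. Follow $P_x$, then $Q$, then $P_y$ from $v$ to $w_y$. This path traverses the last edges of both $P_x$ and $P_y$ backward, violating (P1).
\item Suppose $u\neq w_x$ and $v\neq w_y$. After exchanging $x$ and $y$ if necessary, $Q$ has a backward edge. Follow $P_x$ up to $u$, then $Q$, then $P_y$ from $v$ to $w_y$. This again violates (P1).
\end{itemize}
Hence $\delta$ is split.
\end{proof}

\begin{lemma}\label{lem:constraints}
$\I$ satisfies the constraints of $\cbox'$.
\end{lemma}
\begin{proof}
Suppose a match $h$ violates a constraint $\delta$. We first show that all levels are at most $k+1$. A cluster without a distinguished variable has at most $k$ variables. In any other cluster, take a shortest local path from $\{x,y\}$ to a variable $u$. Its vertices after the first lie in one component of the pattern without $x$ and $y$, so it has at most $k$ edges. By Lemma~\ref{lem:level}, the level of $u$ is at most $k+1$.

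We can therefore move the match into $F$. For a variable $u$ in a cluster with top $d$, write $h(u)=d(\alpha_1,j_1)\cdots(\alpha_m,j_m)$ and put
\[
h'(u)=(\tau d,i)\,\alpha_1\cdots\alpha_m.
\]
Here $i=2$ if the cluster contains $y$ but not $x$, and $i=1$ otherwise. For a denial constraint we always take $i=1$.

The map $h'$ preserves types, so it satisfies the unary atoms by Lemma~\ref{lem:truth}(2). For an atom $\rho(u,v)$, Lemma~\ref{lem:truth}(1) gives $\rho\in E(\arcof(h(u),h(v)))$. If the atom is local, this arc equals $\arcof(h'(u),h'(v))$. Otherwise it is an $\all$-arc, and R7 puts $\rho$ on every arc between the same types. Thus $h'$ is a match in $F$.

If $\delta$ is a denial constraint, R16 gives $\bot\in S(\{t\})$, a contradiction. Otherwise $h(x)\neq h(y)$, and Lemma~\ref{lem:level} leaves three cases.
\begin{itemize}
\item Both $x$ and $y$ have level $0$. Their clusters then differ, so $h'(x)$ and $h'(y)$ are distinct roots. By R17(a), $S(\tau h(x))$ and $S(\tau h(y))$ share a nominal. Lemma~\ref{lem:truth}(2) gives $h(x)=h(y)$, a contradiction.
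\item Exactly one has level $1$, say $x$. The arc leading to $h(x)$ is marked by R17(b) if the clusters coincide, and by R17(c) otherwise.
\item Both have level $1$. Then $\delta$ is split, and R18 marks the arc leading to $h(x)$.
\end{itemize}
The last two cases are impossible because $\Delta$ uses only unmarked arcs.
\end{proof}

By Lemmas~\ref{lem:base} and~\ref{lem:constraints}, $\I$ is a model of $\cbox'$. Since $\Goal\notin S(\{t\})=S(\{\bar t\})$, we have $t^\I\notin\Goal^\I$. By Lemma~\ref{lem:norm}, $C\ci_\cbox D$ fails. This completes the proof of Theorem~\ref{thm:main}.

\section{Limits of Tractability}

\subsection{Patterns That Are Not Shallow}

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $H$ be a finite directed multigraph with two distinct distinguished vertices $x,y$. Consider CBoxes that consist of base axioms and of identity constraints with pattern $H$ whose links are simple roles. If $H$ is shallow, subsumption is decidable in polynomial time. Otherwise it is \textsc{ExpTime}-hard, even without concrete domains, role chains, or ranges.
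\end{theorem}

Since $\textsc{P}\neq\textsc{ExpTime}$, this characterizes the tractable patterns without any complexity assumption.

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}, with $k$ the number of vertices of $H$.

For the second, we reduce from subsumption in $\mathcal{FL}_0$, the logic with $\top$, $\sqcap$, and $\forall r.C$. With general TBoxes, this problem is \textsc{ExpTime}-hard~\cite{bbl05}. By naming subconcepts, we may assume that the query is $A_0\ci B_0$ for concept names $A_0,B_0$, and that the TBox $\mathcal T$ has only axioms $A_1\sqcap A_2\ci B$, $\forall r.A\ci B$, and $A\ci\forall r.B$ over concept names and $\top$.

Let $\Sigma$ be the set of roles of $\mathcal T$. A \emph{tree countermodel} is a model of $\mathcal T$ with domain $\Sigma^*$, in which $wr$ is the only $r$-successor of $w$ and the empty word is in $A_0$ but not in $B_0$. The subsumption fails exactly when a tree countermodel exists. Indeed, given any model $\J$ and $d\in A_0^\J\setminus B_0^\J$, we obtain one by putting $r_1\cdots r_m$ in $A$ exactly when $d\in(\forall r_1.\cdots\forall r_m.A)^\J$.

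\emph{Step 1: four small patterns.}
Replace $\top$ in $\mathcal T$ by a fresh name $W$. Our CBox contains the conjunction axioms, $W\ci\exists r.W$ for $r\in\Sigma$, and $\exists r.A\ci B$ for each axiom $\forall r.A\ci B$. We simulate all axioms $A\ci\forall r.B$ by one fixed row of the following table. In rows 1--3, each such axiom gets its own fresh role $e$, and we also add $W\ci\exists e.\top$.
\begin{center}
\begin{tabular}{cll}
Row&Constraint&Additional axiom\\\hline
1&$A(y)\wedge r(y,v)\wedge e(v,x)\Rightarrow x=y$&$\exists e.A\ci B$\\
2&$A(u)\wedge r(u,y)\wedge e(y,x)\Rightarrow x=y$&$\exists e.\Self\ci B$\\
3&$A(u)\wedge r(u,v)\wedge e(v,x)\wedge\{o\}(y)\Rightarrow x=y$&$\exists e.\{o\}\ci B$\\
4&$r(z,x)\wedge r(z,y)\Rightarrow x=y$&$A\ci\exists r.B$
\end{tabular}
\end{center}
We claim that the CBox entails $W\sqcap A_0\ci B_0$ exactly when $\mathcal T$ entails $A_0\ci B_0$.

In every model $\J$ of the CBox, each row forces an element of $W$ with an $r$-predecessor in $A$ to lie in $B$. Suppose $d\in(W\sqcap A_0)^\J\setminus B_0^\J$. Choose $\pi\colon\Sigma^*\to W^\J$ with $\pi(\varepsilon)=d$ and $(\pi(w),\pi(wr))\in r^\J$. Pulling the concept names back along $\pi$ gives a tree countermodel.

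Conversely, take a tree countermodel and interpret $W$ as $\Sigma^*$. Add two elements $o$ and $*$ that belong to no concept name. In rows 1--3, give each word $w$ exactly one $e$-successor, as follows.
\begin{itemize}
\item In row 1, it is $w'$ if $w=w'r$ with $w'$ in $A$.
\item In row 2, it is $w$ if $w$ is in $B$.
\item In row 3, it is $o$ if $w$ is in $B$.
\end{itemize}
In all other cases it is $*$. The constraint and the additional axiom hold because the tree satisfies $A\ci\forall r.B$. Row 4 also uses that $r$ is a total function on the tree. The result is a model of the CBox that refutes $W\sqcap A_0\ci B_0$.

\emph{Step 2: embedding a row into $H$.}
Suppose $H$ violates (P1), and take a shortest violating path. By symmetry it starts at $x$. Its two backward edges, which we call \emph{special}, cut it into three segments. By minimality, $y$ is not in the first segment. Choose row 1 if $y$ is in the third segment, row 2 if it is in the second, and row 3 if it is off the path. If $H$ violates only (P2), take a violating path, call a backward edge and a later forward edge special, and choose row 4. In each case, contracting the segments turns the path into the two-edge path of the chosen row.

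Add $\top\ci\exists\iota.\Self$ and $\top\times\top\ci\omega$, with $\iota$ and $\omega$ fresh roles. Replace each constraint from Step 1 by one with pattern $H$, labelled as follows. The special edges get the roles of the row. The other edges of the path get $\iota$, and all remaining edges get $\omega$. The atom for $A$, if present, goes to a vertex of the corresponding segment. The atom $\{o\}(y)$, if present, is kept. Every vertex also gets the concept $\top$.

A match of the old body extends to a match of the new body that is constant on each segment. So the new constraint implies the old one. Conversely, if $\iota$ is interpreted as the identity, every match of the new body is constant on each segment, so the old constraint implies the new one. The replacement therefore preserves the answer to the query.
\end{proof}

\subsection{The Remaining Assumptions}

\begin{theorem}\label{thm:sharp}
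Each of the following changes to \ELk{} has the stated effect on subsumption.
\begin{enumerate}
\item Allowing one non-simple role to be inverse functional makes it undecidable.
\item Allowing comparisons without requiring equality makes it co\textsc{NP}-hard for some p-admissible domain.
\item Removing the bound on width makes it \textsc{NP}-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) It is undecidable whether two context-free languages $L_1,L_2\subseteq\Sigma^+$ intersect. Take grammars in Chomsky normal form with disjoint nonterminals and start symbols $G_1,G_2$. Treat all grammar symbols as roles. Translate a production $U\to\sigma$ into $\sigma\ci U$, and $U\to U_1U_2$ into $U_1\circ U_2\ci U$. For $\sigma\in\Sigma$ and $i=1,2$, add
\begin{gather*}
A\ci\exists s.W,\qquad W\ci\exists\sigma.W,\qquad W\ci\exists e_i.\exists c.\top,\\
s\circ G_i\circ e_i\circ c\ci c,\qquad \exists e_1.A\sqcap\exists e_2.A\ci\bot,
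\end{gather*}
and declare $c$ inverse functional. We show that $A\ci\bot$ is entailed exactly when $L_1\cap L_2\neq\emptyset$.

Let $w\in L_1\cap L_2$, and let $d$ be an element of $A$ in some model. Following $s$ and then $w$ leads from $d$ to an element $v$ of $W$. For each $i$, $v$ has an $e_i$-successor $d_i$ with a $c$-successor. By the chain axiom, that element is also a $c$-successor of $d$, so $d_i=d$. Then $v$ is in $\exists e_1.A\sqcap\exists e_2.A$, a contradiction.

If the languages are disjoint, take the domain $\Sigma^*\cup\{d,*\}$. Let $A=\{d\}$, $W=\Sigma^*$, $s=\{(d,\varepsilon)\}$, and $c=\{(d,d),(*,*)\}$. Interpret a grammar symbol $U$ as the set of pairs $(v,vw)$ such that $U$ derives $w$. Let $e_i$ send a word to $d$ if it is in $L_i$, and to $*$ otherwise. This is a model in which $A$ is nonempty.

(2) The domain $\{1,2,3\}$ with one unary predicate $p$, true of all values, is p-admissible. Given a graph, take $\{a_v\}\ci p(f)$ for each vertex $v$ and $\{a_u\}\sqcap\{a_v\}\ci\bot$ for each edge $uv$. Add the key $(f\approx f)(x,y)\Rightarrow x=y$. The values of $f$ in any model give a proper 3-coloring. Conversely, a proper 3-coloring gives a model whose elements are the colors. Hence $\top\ci\bot$ is entailed exactly when the graph is not 3-colorable.

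(3) Take $\{a_i\}\ci\exists r.\{a_j\}$ for all distinct $i,j\in\{1,2,3\}$. Given a graph, add the denial constraint with an atom $r(u,v)$ for each edge $uv$. If the graph is 3-colorable, the body has a match in every model of these axioms. Otherwise the triangle satisfies the whole CBox. Hence $\top\ci\bot$ is entailed exactly when the graph is 3-colorable.
\end{proof}

\section{Conclusion and Future Directions}
Keys and inverse functionality on simple roles need not be restricted to named individuals for \ELpp{} to remain tractable. They belong to the class of shallow identity constraints, which KEL handles in polynomial time at bounded width. Over a base logic with self restrictions and concept products, no other pattern of identity constraints is tractable.

One next step is to mechanize Theorem~\ref{thm:main} on top of VEL. The main new components would be the infinite countermodel and the path argument of Lemma~\ref{lem:level}. Another is to replace the probe forest by direct rules for common constraints, since we have not tried to minimize the degree of the polynomial. Finally, our hardness proof uses self restrictions and concept products. Without them more patterns may be tractable, and we leave that classification open.

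\end{document}
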